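# A sharp $\beta^{-1/2}$ law for departures from period two in undirected networks with excitable nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rahimi-Majd, Restrepo and Najafi studied excitable nodes with a one-step refractory period, using a parameter $\beta$ to pass from stochastic ($\beta=0$) to deterministic ($\beta\to\infty$) firing. On Erdős–Rényi networks they found fixed points and period-2 oscillations of the activity $s_t$. We determine how far this picture extends to arbitrary undirected networks. In the limit of large size and then long time, with the largest eigenvalue at most $\lambda$, the root mean square of $s_{t+1}-s_{t-1}$ is at most $2/\sqrt\beta$. For every fixed $\lambda>1$ this order is attained as $\beta\to\infty$. The examples are purely excitatory block networks, which exist for every finite $\beta$ whenever $\lambda$ exceeds the saturation input of a node. From prepared initial states, their activity at even times follows one coordinate of any prescribed flow trapped in a ball. The amplitude is at least of order $(1+\beta)^{-1/2}$, the error in the vector field is arbitrarily small, and the motion lasts for a time exponential in the network size.

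---

Networks of excitable nodes are a minimal model for neuronal avalanches and spreading processes, and a basic question is which collective states they support. With a linear transfer function, activity becomes self-sustained when the largest eigenvalue $\lambda$ of the adjacency matrix passes 1 [1,2]. A refractory period of one step adds period-2 oscillations at stronger coupling [3]. Rahimi-Majd, Restrepo and Najafi [4] introduced transfer functions $h_\beta$ that run from this linear rule to a deterministic threshold. On Erdős–Rényi networks the nonlinearity makes the onset discontinuous, but the regimes they report are still absorbing, stationary or of period 2. In all three, the active fraction obeys $s_{t+1}=s_{t-1}$. In this paper we find how accurately that relation holds on an arbitrary undirected network.

Several exact results suggest that it might hold without error. For $\beta=\infty$, refractoriness is a negative self-coupling, so the theorem of Goles and Olivos [5] gives period at most 2 on every undirected network. Marcus and Westervelt [6] obtained the same conclusion for symmetric analog networks without refractoriness. With logistic noise, parallel updating of a symmetric network obeys detailed balance [7,8]. The cycle found on an undirected graph in a related epidemic map [9] also comes from a real multiplier below $-1$. Slower oscillations and chaos are known in purely excitatory models [10–12], but there each node runs around an irreversible cycle of at least three states.

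Here we show that for two-state nodes the period-2 law can fail at every finite $\beta$, and that the largest possible failure is of order $\beta^{-1/2}$. The proofs are in the Supplemental Material (SM).

The model is that of Ref. [4]. There are $N$ nodes with weights $A_{ij}\ge0$. The configuration is $X_t\in\{0,1\}^N$, and $s_t=N^{-1}\sum_iX_{t,i}$. Given $X_t$, the nodes update independently, with

$$
\Pr(X_{t+1,i}=1\mid X_t)=(1-X_{t,i})\,h_\beta\big((AX_t)_i\big),\tag{1}
$$

$$
h_\beta(x)=\min\Big\{1,\ (1+\gamma)\frac{x^\beta}{1+x^\beta}\min(x,1)\Big\},\qquad \gamma=1-\frac2\pi\tan^{-1}\beta .\tag{2}
$$

In particular $h_0(x)=\min(x,1)$. The function $h_\beta$ reaches 1 at the *saturation input* $x_s$, which is $1$ for $\beta=0$ and $\gamma^{-1/\beta}$ for $\beta>0$. Note that $x_s\to1$ as $\beta\to\infty$. We measure the departure from period 2 by

$$
D_T^2=\frac1T\sum_{t=1}^T\mathbb E\,(s_{t+1}-s_{t-1})^2 .\tag{3}
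$$

Our first result makes no mean-field assumption and places no condition on degrees or loops. The symbol $\|\cdot\|$ denotes the spectral norm.

**Theorem 1.** *For every network, every initial distribution, $0<\beta<\infty$ and $T\ge1$,*

$$
D_T^2\le\frac4\beta+\frac2N+\frac{\beta(3+2\|A\|)}{T}+\beta\|A-A^{\mathsf T}\| .\tag{4}
$$

*If the nodes are partitioned into $m$ groups, the size-weighted mean of the groups' values of $D_T^2$ obeys the same bound with $2m/N$ in place of $2/N$.*

For an undirected network, $\|A\|=\lambda$ and the last term is zero. That term also vanishes as $N\to\infty$ for the directed ensemble of Ref. [4] at fixed $\lambda$ and connection probability, because its mean adjacency matrix is symmetric. It cannot be dropped in general: three unequal communities on a strongly coupled directed cycle give period 3 at every $\beta$.

The proof uses the fact that a one-step refractory period looks the same backward in time. Given $X_t$, both $X_{t+1}$ and $X_{t-1}$ are then close in relative entropy, on average, to the same product measure. The argument builds on the reversibility of the logistic rule [7,8] and is in the spirit of thermodynamic speed limits [13].

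To test the bound we use undirected *block networks*. These have finitely many communities $P$, of sizes $\varrho_PN+O(1)$, and constants $w_{PP'}=w_{P'P}\ge0$ with $w_{PP}=0$. Each pair $i\in P$, $j\in P'$ is independently joined with a fixed probability $q>0$, by a link of weight $A_{ij}=A_{ji}$ uniform on $[0,2w_{PP'}/(qN)]$. Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$.

**Theorem 2.** *Let $f:\mathbb B\to\mathbb R^d$ be continuous, with $\xi\cdot f(\xi)<0$ for $|\xi|=1$, and let $\delta>0$. There is $c=c(f,\delta)>0$ such that, for every $\beta\in[0,\infty)$ and $\lambda\ge x_s+\delta$, there exist*

- *a block network with at most $1/c$ communities, whose largest eigenvalue tends to $\lambda$ in probability;*
- *a linear function $\xi$ of the community activities, whose value at time $2n$ we call $\xi_n\in\mathbb R^d$;*
- *numbers $\bar s$, $\tau\in[c,\delta]$ and $a\ge c(1+\beta)^{-1/2}$,*

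*with the following property. For every $|\xi^*|<1$ there are initial configurations with $\xi_0\to\xi^*$ such that, with probability tending to 1 as $N\to\infty$,*

$$
\xi_n\in\mathbb B,\qquad\Big|\frac{\xi_{n+1}-\xi_n}{\tau}-f(\xi_n)\Big|\le\delta,\qquad\Big|\frac{s_{2n}-\bar s}{a}-\xi_{n,1}\Big|\le\delta\tag{5}
$$

*for all $n\le e^{c'N}$. Here $c'>0$ does not depend on $N$.*

Thus the network integrates $\dot\xi=f(\xi)$ and displays the first coordinate in its total activity. One may take a field with a limit cycle, or the Lorenz field rescaled to its trapping ball. For the classical linear model, $\beta=0$, this is possible at every $\lambda>1$.

The mechanism is an echo. Consider a community that receives an almost saturating input at even times. Nearly all of its nodes fire at the next step, and the small fraction that fails is sensitive to the input. Those nodes alone are free to fire one step later. Since they are few, the input at odd times has almost no effect on the community. It therefore sends a signal at both parities but responds at only one, and so undirected links can carry a directed interaction.

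The same picture explains the exponent. Just below saturation, $h_\beta$ has slope of order 1 over a range of order $1/\beta$, while near $x=1$ its slope is of order $\beta$. A symmetric link of strength $\beta^{-1/2}$ between communities working at these two points has loop gain of order 1. It converts a signal of size $1/\beta$ into one of size $\beta^{-1/2}$.

To combine the two theorems, define

$$
D(\beta,\lambda)=\limsup_{T\to\infty}\ \limsup_{N\to\infty}\ \sup D_T ,
$$

where the supremum runs over all undirected $N$-node networks with largest eigenvalue at most $\lambda$, and over all initial states.

**Corollary.** *For every $\delta>0$ there is $c_\delta>0$ such that, for $0\le\beta<\infty$ and $\lambda\ge x_s+\delta$,*

$$
\frac{c_\delta}{\sqrt{1+\beta}}\le D(\beta,\lambda)\le\min\Big\{1,\frac2{\sqrt\beta}\Big\}.\tag{6}
$$

*In particular, $D(\beta,\lambda)$ is of exact order $\beta^{-1/2}$ as $\beta\to\infty$ for every fixed $\lambda>1$. For $\lambda<1$ it is zero.*

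To conclude, the regimes of Ref. [4] describe the two-step change of activity on all undirected networks up to an error of order $\beta^{-1/2}$, and this order cannot be improved. At that scale, noise and one refractory step allow arbitrary flows to be approximated without inhibition or directed links. Our examples use prepared initial states, not the single seed or the random 10% of Ref. [4]. Their constants are small, and the best constant in Eq. (6) remains open.

---

[1] O. Kinouchi and M. Copelli, Nat. Phys. **2**, 348 (2006).

[2] D. B. Larremore, W. L. Shew, and J. G. Restrepo, Phys. Rev. Lett. **106**, 058101 (2011).

[3] S. A. Moosavi, A. Montakhab, and A. Valizadeh, Sci. Rep. **7** (2017), arXiv:1706.09746.

[4] M. Rahimi-Majd, J. G. Restrepo, and M. N. Najafi, arXiv:2112.04472.

[5] E. Goles and J. Olivos, Discrete Math. **30**, 187 (1980).

[6] C. M. Marcus and R. M. Westervelt, Phys. Rev. A **40**, 501 (1989).

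[7] P. Peretto, Biol. Cybern. **50**, 51 (1984).

[8] P. Dai Pra, P.-Y. Louis, and S. Rœlly, ESAIM Probab. Stat. **6**, 89 (2002).

[9] N. Azizan Ruhi, H. J. Ahn, and B. Hassibi, arXiv:1609.09565.

[10] F. Rozenblit and M. Copelli, arXiv:1101.6054.

[11] C. Weistuch, L. R. Mujica-Parodi, and K. Dill, arXiv:2008.04940.

[12] V. Painchaud, N. Doyon, and P. Desrosiers, arXiv:2204.00583.

[13] N. Shiraishi, K. Funo, and K. Saito, Phys. Rev. Lett. **121**, 070601 (2018).

[14] K. Funahashi and Y. Nakamura, Neural Netw. **6**, 801 (1993).

[15] M. Leshno, V. Ya. Lin, A. Pinkus, and S. Schocken, Neural Netw. **6**, 861 (1993).

[16] J. Šíma and P. Orponen, Neural Comput. **15**, 693 (2003).

[17] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018), Sec. 4.4.

---

# Supplemental Material

Section I proves Theorem 1. Sections II–IV prove Theorem 2 and the Corollary. We write $h=h_\beta$, $u_+=\max(u,0)$, and $\mathbf 1$ for the all-ones vector.

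## I. Entropy balance and the upper bound

Let $g(x)=1/(1+e^{-\beta(x-1)})$. Let $\mathrm{kl}(u,v)=u\ln\frac uv+(1-u)\ln\frac{1-u}{1-v}$, and put $K=\sup_{x\ge0}\mathrm{kl}(h(x),g(x))$.

**Lemma 1.** *If $\beta\ge3$, then $K\le1/\beta$.*

*Proof.* Put $H=x^\beta/(1+x^\beta)$. Since $\ln x\le x-1$, we have $H\le g$. Moreover

$$
\ln\frac gH+\ln\frac{1-H}{1-g}=\beta(x-1-\ln x),\tag{SM1}
$$

and both terms on the left are nonnegative. There are three cases.

If $h\ge g$, then $h\le(1+\gamma)g$ gives $\mathrm{kl}(h,g)\le\ln(h/g)\le\gamma\le2/(\pi\beta)$.

If $h<g$ and $x=e^u\ge1$, then $h\ge H$. Using Eq. (SM1) and $e^u-1-u\le u^2e^u/2$,

$$
\mathrm{kl}(h,g)\le(1-H)\ln\frac{1-H}{1-g}\le\frac\beta2u^2e^{-(\beta-1)u}\le\frac{2\beta}{e^2(\beta-1)^2}<\frac1\beta .
$$

If $h<g$ and $x=1-v\le1$, then $h\ge xH$, and Eq. (SM1) gives

$$
h/g\ge x(xe^v)^\beta\ge(1-v)(1-v^2)^\beta\ge1-v-\beta v^2 .
$$

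Bounding the relative entropy by the chi-square divergence,

$$
\mathrm{kl}(h,g)\le\frac g{1-g}\Big(1-\frac hg\Big)^2\le e^{-\beta v}(v+\beta v^2)\le\frac{e^{-1}+4e^{-2}}\beta<\frac1\beta .\qquad\square
$$

*Proof of Theorem 1.* The left side of Eq. (4) is at most 1, so assume $\beta>4$. Let $\Pi$ be the transition kernel of Eq. (1), and let $Q$ be the same kernel with $g$ in place of $h$. Writing $|\mathbf x|$ for the number of active nodes,

$$
Q(\mathbf x,\mathbf y)=1_{\{\mathbf x\cdot\mathbf y=0\}}\frac{e^{\beta\mathbf y^{\mathsf T}A\mathbf x-\beta|\mathbf y|}}{Z(\mathbf x)},\qquad Z(\mathbf x)=\prod_{i:\,x_i=0}\big(1+e^{\beta[(A\mathbf x)_i-1]}\big).
$$

The refractory constraint $\mathbf x\cdot\mathbf y=0$ is symmetric. Whenever it holds,

$$
\ln\frac{Q(\mathbf x,\mathbf y)}{Q(\mathbf y,\mathbf x)}=V(\mathbf y)-V(\mathbf x)+\beta\,\mathbf y^{\mathsf T}(A-A^{\mathsf T})\mathbf x,\tag{SM2}
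$$

where $V(\mathbf x)=\ln Z(\mathbf x)-\beta|\mathbf x|$. We have $-\beta N\le V\le N(\ln2+\beta\|A\|)$. Since $|\mathbf x|+|\mathbf y|\le N$, the last term of Eq. (SM2) is at most $\beta N\|A-A^{\mathsf T}\|/2$.

Let $\mu_t$ be the law of $X_t$, and let $\mathcal H_t\in[0,N\ln2]$ be its entropy. Define

$$
F_t=\mathbb E\ln\frac{\Pi(X_t,X_{t+1})}{Q(X_t,X_{t+1})},\qquad B_t=\mathbb E\ln\frac{\mu_t(X_t)\,\Pi(X_t,X_{t+1})}{\mu_{t+1}(X_{t+1})\,Q(X_{t+1},X_t)} .
$$

Thus $F_t$ is the mean relative entropy of the law of $X_{t+1}$ given $X_t$ with respect to $Q(X_t,\cdot)$. Likewise $B_t$ is that of the law of $X_t$ given $X_{t+1}$ with respect to $Q(X_{t+1},\cdot)$. Both $\Pi(\mathbf x,\cdot)$ and $Q(\mathbf x,\cdot)$ are product measures, so $F_t\le NK$. Also

$$
B_t-F_t=\mathcal H_{t+1}-\mathcal H_t+\mathbb E\ln\frac{Q(X_t,X_{t+1})}{Q(X_{t+1},X_t)} .
$$

Inserting Eq. (SM2) and telescoping,

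$$
\frac1{NT}\sum_{t=0}^{T-1}B_t\le K+\frac{2\ln2+\beta(1+\|A\|)}T+\frac\beta2\|A-A^{\mathsf T}\| .\tag{SM3}
$$

Now take groups of sizes $N_1,\dots,N_m$. Let $s^j(\mathbf y)$ be the active fraction of group $j$, and let $\hat s^j(\mathbf x)$ be its mean under $Q(\mathbf x,\cdot)$. Put

$$
Y_j=\sqrt{N_j}\,[s^j(\mathbf y)-\hat s^j(\mathbf x)],\qquad\Psi(\mathbf x,\mathbf y)=\sum_jY_j^2 .
$$

Under $Q(\mathbf x,\cdot)$ the $Y_j$ are independent, and Hoeffding's lemma gives $\mathbb Ee^{uY_j}\le e^{u^2/8}$. With an independent standard Gaussian $\zeta$,

$$
\mathbb Ee^{Y_j^2}=\mathbb Ee^{\sqrt2\zeta Y_j}\le\mathbb Ee^{\zeta^2/4}=\sqrt2 .
$$

Hence $e^\Psi$ has mean at most $2^{m/2}$ under $Q(\mathbf x,\cdot)$. Apply the entropy inequality $\mathbb E_\mu\Psi\le\mathrm{KL}(\mu\|Q)+\ln\mathbb E_Qe^\Psi$ to the laws of $X_{t+1}$ and of $X_{t-1}$, each given $X_t$. This yields

$$
\mathbb E\Psi(X_t,X_{t+1})\le F_t+\tfrac m2\ln2,\qquad\mathbb E\Psi(X_t,X_{t-1})\le B_{t-1}+\tfrac m2\ln2 .
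$$

Both expressions are centered at $\hat s^j(X_t)$, so

$$
\mathbb E\sum_j\frac{N_j}N\big[s^j(X_{t+1})-s^j(X_{t-1})\big]^2\le\frac2N\,(F_t+B_{t-1}+m\ln2).
$$

By Eq. (SM3), the average of the right side over $1\le t\le T$ is at most

$$
4K+\frac{2m\ln2}N+\frac{4\ln2+2\beta(1+\|A\|)}T+\beta\|A-A^{\mathsf T}\| .\tag{SM4}
$$

Lemma 1 and $4\ln2<\beta$ complete the proof. $\square$

The derivation of Eq. (SM4) applies to any transfer function $h$, with its own value of $K$.

## II. Threshold-linear form of a flow

We first write the target flow as a threshold-linear recursion with signed, directed couplings. Approximation by recurrent networks in this way is standard [14]. We add one unit whose role is to make the sum of all units track $\xi_1$. Norms in $\mathbb R^k$ are maximum norms.

**Lemma 2.** *Given $f$ and $\delta$ as in Theorem 2, there are $k$, $b\in\mathbb R^k$, matrices $J\in\mathbb R^{k\times k}$ and $U\in\mathbb R^{d\times k}$, constants $S,\theta>0$, and a compact set $\mathcal Z\subset\mathbb R^k$ such that:*

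*(i) $U\mathcal Z\subset\mathbb B$, and every $|\xi^*|<1$ equals $Uz$ for some $z\ge0$ in the interior of $\mathcal Z$.*

*(ii) $|\mathbf 1^{\mathsf T}z-S-(Uz)_1|\le\delta/2$ on $\mathcal Z$.*

*(iii) If $z\in\mathcal Z$, $0<\tau\le\theta$, $|e|\le\theta$ and*

$$
z'=(1-\tau)z+\tau\big[(b+Jz)_++e\big],\tag{SM5}
$$

*then $z'\in\mathcal Z$ and $|U(z'-z)/\tau-f(Uz)|\le\delta$.*

*Proof.* Decreasing $\delta$, assume that $\xi\cdot f(\xi)\le-2\delta$ for $1-\delta\le|\xi|\le1$. Linear combinations of functions $\phi_j(\xi)=(b_j+v_j\cdot\xi)_+$ are uniformly dense in $C(\mathbb B)$ [15]. So there are such functions, and vectors $u_j\in\mathbb R^d$, with

$$
\Big|\sum_{j<k}u_j\phi_j(\xi)-\xi-f(\xi)\Big|\le\delta/2\quad\text{on }\mathbb B .
$$

Include in this sum $2d$ dummy terms with $\phi_j\equiv0$, whose $u_j$ are the coordinate vectors and their negatives. Put $u_k=0$, and let $U$ have columns $u_j$. Define

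$$
\Phi=2+\max_{j<k}\max_{\mathbb B}\phi_j,\qquad S=1+\Phi\sum_{j<k}|1-u_{j,1}|,\qquad G=4S/\delta,
$$

and $\sigma(z)=\mathbf 1^{\mathsf T}z-S-(Uz)_1$. Set $(b+Jz)_j=b_j+v_j\cdot Uz$ for $j<k$, and $(b+Jz)_k=-G\sigma(z)$. Finally let

$$
\mathcal Z=\{z:\ Uz\in\mathbb B,\ \ |z_j|\le\Phi\text{ for }j<k,\ \ |\sigma(z)|\le\delta/2\}.
$$

Then (ii) holds by definition. For (i), put the positive and negative parts of the coordinates of $\xi^*$ on the dummy units, and zero on the other units $j<k$. Solving $\sigma=0$ gives $z_k>0$.

For (iii), take $\theta\le1/(1+G)$. For $j<k$, $z_j'$ is a convex combination of numbers in $[-\Phi,\Phi]$. With $\xi=Uz$, the vector

$$
v=U(z'-z)/\tau=-\xi+\sum_{j<k}u_j\phi_j(\xi)+Ue
$$

is within $\delta$ of $f(\xi)$ when $\theta$ is small. In particular it is bounded. If $|\xi|\le1-\delta$, then $|\xi+\tau v|\le1$ for small $\theta$. Otherwise $\xi\cdot v\le-\delta$, and $|\xi+\tau v|^2\le1-2\tau\delta+\tau^2|v|^2\le1$ for small $\theta$. Lastly,

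$$
\sigma(z')=(1-\tau)\sigma+\tau\,[G(-\sigma)_+-\Theta],\qquad\Theta=S-e_k-\sum_{j<k}(1-u_{j,1})(\phi_j+e_j)\in[0,2S].
$$

For fixed $\Theta$ this is nondecreasing in $\sigma$. It is at most $\delta/2$ at $\sigma=\delta/2$, and at least $-\delta/2$ at $\sigma=-\delta/2$. $\square$

Fix $R\ge\max(1,\max_{ij}J_{ij})$ and write

$$
J=R\,\mathbf 1\mathbf 1^{\mathsf T}-W,\qquad W_{ij}\ge0 .\tag{SM6}
$$

## III. Mean field analysis of the block network

Let $\Gamma_{PP'}=w_{PP'}\varrho_{P'}$. This is the mean input to a node of $P$ when $P'$ is fully active. Two communities $C_0,C_1$ will form a clock. An *$\eta$-orbit* is a sequence of community activities $p(t)$, with entries in $[0,1]$, such that:

- $(p_{C_0},p_{C_1})$ is $(1,0)$ at even times and $(0,1)$ at odd times;
- every other community satisfies

$$
\big|p_P(t+1)-(1-p_P(t))\,h\big((\Gamma p(t))_P\big)\big|\le\eta .\tag{SM7}
$$

We construct a network whose $\eta$-orbits obey Eq. (SM5). A clock and graded weights also appear in finite-time simulations of directed networks by symmetric ones [16]. Here the echo lets the simulation continue indefinitely.

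Until the last paragraph of this section, fix $\beta_0>0$ and let $\beta\in\{0\}\cup[\beta_0,\infty)$. Put $\Lambda=1+\beta$. The constant $C$, and the constants in $O(\cdot)$, depend only on $f$, $\delta$ and $\beta_0$.

**Lemma 3.** *(a) $h(x)\le x$, $h$ is $2\Lambda$-Lipschitz, and $1\le x_s\le C$.*

*(b) $h'(x)\le2\Lambda x^\beta$ on $(0,1)$, $h'\ge\Lambda/8$ on $[1-\frac1{2\Lambda},1)$, and $|h''|\le C\Lambda^2$ on $[\frac12,1)$.*

*(c) There is $\kappa\in[1/C,1]$ such that $1-h(x_s-u)=\kappa u_++O(\Lambda u^2)$ for $|u|\le1/(C\Lambda)$.*

*Proof.* The inequality $h(x)\le x$ follows from $\gamma\le1$. With $y=x^\beta$, we have on $(0,1)$

$$
h'(x)=(1+\gamma)\frac{y(\Lambda+y)}{(1+y)^2}.
$$

This gives (b), since $dy/dx=\beta y/x$, and since $y\ge x^\Lambda\ge1/2$ for $1-\frac1{2\Lambda}\le x<1$. On $(1,x_s)$ we have $h'\le\beta/2$, so the Lipschitz bound follows.

For $\beta=0$, $x_s=1$ and (c) holds with $\kappa=1$. For $\beta\ge\beta_0$, the formula $\gamma=\frac2\pi\tan^{-1}(1/\beta)$ gives $1/C\le\gamma\beta\le2/\pi$ and $1/(C\Lambda)\le x_s-1\le C$. For $0\le u\le1/(C\Lambda)$,

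$$
1-h(x_s-u)=\frac{\gamma(\rho-1)}{1+\gamma\rho},\qquad\rho=(1-u/x_s)^{-\beta}=1+\frac{\beta u}{x_s}+O(\Lambda^2u^2).
$$

Since $\gamma\Lambda\le2$, this is (c) with $\kappa=\gamma\beta/[(1+\gamma)x_s]$. For $u<0$ we have $h(x_s-u)=1$. $\square$

*Parameters.* We choose three small numbers, first $\nu$, then $\tau\le\min(\theta,\delta)$, then $\epsilon$. All three are independent of $\beta$. We write $o_\tau$ for a quantity that tends to 0 as $\tau\to0$ at fixed $\nu$. We write $o_\epsilon$ for one that tends to 0 as $\epsilon\to0$ at fixed $\nu$ and $\tau$. Both are uniform in $\beta$ and in the states considered.

Put $x_{\rm on}=1-\tau/\Lambda$ and $x_{\rm off}=\tau^{1/4}$. Choose $x_\tau\in[1-\tau,x_s]$ with $h(x_\tau)=1-\tau$. Let $p_{\rm on},p_{\rm off}\in(0,1)$ solve the linear equations

$$
p_{\rm on}=(1-p_{\rm off})h(x_{\rm on}),\qquad p_{\rm off}=(1-p_{\rm on})h(x_{\rm off}).
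$$

By Lemma 3, $p_{\rm off}\le\tau^{1/4}$, and the gain $\chi=(1-p_{\rm off})h'(x_{\rm on})$ lies in $[\Lambda/16,2\Lambda]$. The gain near $x_{\rm off}$ is negligible by comparison:

$$
\chi^{-1}(1-p_{\rm on})\sup_{0<x<2x_{\rm off}}h'(x)=o_\tau .\tag{SM8}
$$

Indeed, for $\beta\ge\beta_0$ the left side is at most $32(2\tau^{1/4})^{\beta_0}$. For $\beta=0$ we use $1-p_{\rm on}\le\tau+\tau^{1/4}$.

Define a link strength $r$ and two signal sizes $\alpha,\alpha'$ by

$$
r=\sqrt{\frac\tau{\kappa\chi}},\qquad\alpha=\frac\epsilon\Lambda,\qquad\alpha'=\chi r\alpha .
$$

They satisfy

$$
\kappa r\alpha'=\tau\alpha,\qquad\frac\epsilon4\sqrt{\frac\tau\Lambda}\le\alpha'\le C\epsilon\sqrt{\frac\tau\Lambda}.\tag{SM9}
$$

We take $\eta=\epsilon\alpha$, so that $\eta/\alpha$ and $\eta/\alpha'$ are both $o_\epsilon$.

*The network.* Besides the clock there are echo communities $E_1,\dots,E_k$ and relay communities $L_1,\dots,L_k,M_0,\dots,M_k$. These $3k+1$ communities each hold the same small fraction $\varrho$ of the nodes, and $C_0,C_1$ share the rest equally. Among the non-clock communities $\Gamma$ is symmetric, and its only nonzero entries are, for $1\le i,j\le k$,

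$$
\Gamma_{E_jL_j}=\frac r{\nu^2},\qquad\Gamma_{L_jM_j}=\frac\nu\chi,\qquad\Gamma_{E_iM_j}=r\nu W_{ij},\qquad\Gamma_{E_iM_0}=r\sqrt R .\tag{SM10}
$$

We assign reference values as follows.

| Community | Activity (even, odd times) | Input (even, odd times) |
|---|---|---|
| $E_j$ | $0,\ 1$ | $x_s-\tau\alpha b_j/\kappa,\ \ x_\tau$ |
| $L_j$ | $p_{\rm off},\ p_{\rm on}$ | $x_{\rm on},\ x_{\rm off}$ |
| $M_0,\dots,M_k$ | $p_{\rm on},\ p_{\rm off}$ | $x_{\rm off},\ x_{\rm on}$ |

Choose $\Gamma_{PC_0}$ and $\Gamma_{PC_1}$ so that the reference activities, together with the clock, produce exactly the reference inputs. The symmetry of $w$ then fixes the reverse couplings.

These clock couplings are $O(1)$, and they are nonnegative for the following reason. The links containing $r$ contribute $O(\sqrt\tau/\nu^2)\le x_{\rm off}/2$ to any input. An $L$–$M$ link contributes at most $16\nu p_{\rm off}\le x_{\rm off}/2$ when the reference input is $x_{\rm off}$, and at most $16\nu\le1/4$ otherwise. All reference inputs other than $x_{\rm off}$ exceed $1/2$.

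Finally set $\Gamma_{C_0C_1}=\Gamma_{C_1C_0}=\lambda_C$. The symmetric matrix $(\sqrt{\varrho_P\varrho_{P'}}\,w_{PP'})$ is the sum of a clock block with eigenvalues $\pm\lambda_C$ and a nonnegative remainder. The remainder does not depend on $\lambda_C$ and has norm $O(\nu+\sqrt\tau/\nu^2+\sqrt\varrho)$. We make this at most $\delta/2$, with $\varrho$ independent of $\beta$. By continuity, some $\lambda_C\in[\lambda-\delta/2,\lambda]$ makes the largest eigenvalue exactly $\lambda$. In particular $\lambda_C>x_s$.

*An invariant region.* At an even time, write the activities as

$$
p_{E_j}=\alpha z_j,\quad p_{L_j}=p_{\rm off}+\alpha'\ell_j,\quad p_{M_j}=p_{\rm on}+\frac{\alpha'}\nu y_j,\quad p_{M_0}=p_{\rm on}-\alpha'\sqrt R\,y_0,
$$

with $z,\ell,y\in\mathbb R^k$. Let $\Omega$ be the region

$$
z\in\mathcal Z,\qquad|y-z|\le\nu,\qquad|y_0-\mathbf 1^{\mathsf T}z|\le\nu,\qquad|\ell|\le\nu^3 .
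$$

**Lemma 4.** *For suitable $\nu,\tau,\epsilon$, an $\eta$-orbit that lies in $\Omega$ at an even time lies in $\Omega$ two steps later, and $z$ evolves by Eq. (SM5) with $|e|\le\theta$.*

*Proof.* Consider first any relay. Suppose that its activity and input exceed their reference values by $\alpha'u$ and $\alpha'v/\chi$, with $u,v=O(\nu^{-2})$. Then its next activity exceeds the reference value by $\alpha'u'$, where

$$
u'=\begin{cases}v+O(|u|)+o_\epsilon&\text{if the reference input is }x_{\rm on},\\ o_\tau+o_\epsilon&\text{if it is }x_{\rm off}.\end{cases}\tag{SM11}
$$

To see this, note that the input deviation $\alpha'v/\chi=r\alpha v$ is smaller in absolute value than $\tau/\Lambda$ once $\epsilon$ is small. In the first case, Taylor's formula and Lemma 3(b) leave a remainder $O(\Lambda^2r^2\alpha^2v^2)=\alpha'o_\epsilon$. In the second case, use Eq. (SM8) and the bound $h\le2\tau^{1/4}$ on $[0,2x_{\rm off}]$.

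*From even to odd time.* By Eqs. (SM9) and (SM10), the vector of inputs to the $E_j$ is

$$
x_s\mathbf 1-\frac{\tau\alpha}\kappa\big[b-Wy+Ry_0\mathbf 1-\ell/\nu^2\big].
$$

On $\Omega$, Eq. (SM6) shows that the bracket is $b+Jz+O(\nu)$. Write the next activity of $E_j$ as $1-\alpha\tilde z_j$. Since $1-(1-\alpha z_j)h=\alpha z_j+(1-\alpha z_j)(1-h)$, Lemma 3(c) gives

$$
\tilde z=z+\tau\big[(b+Jz)_++O(\nu)\big]+o_\epsilon .\tag{SM12}
$$

The relay $L_j$ has reference input $x_{\rm on}$, with $u=\ell_j$ and $v=z_j/\nu^2+y_j$. Its next activity is therefore $p_{\rm on}+\alpha'\tilde\ell_j$, where

$$
\tilde\ell=z/\nu^2+O(1).\tag{SM13}
$$

The relays $M_0,\dots,M_k$ have reference input $x_{\rm off}$, so their next deviations are $\alpha'(o_\tau+o_\epsilon)$.

*From odd to even time.* The input to $E_j$ is $x_\tau+O(r\alpha'\nu^{-4})$. Since $\Lambda r\alpha'=\tau\epsilon/\kappa$, the Lipschitz bound shows that its firing probability is $1-\tau+o_\epsilon$. Only the fraction $\alpha\tilde z_j$ can fire. Hence

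$$
z'=(1-\tau)\tilde z+o_\epsilon=(1-\tau)z+\tau\big[(b+Jz)_++O(\nu)+O(\tau)+o_\epsilon\big].
$$

This is Eq. (SM5) with $|e|\le\theta$, and Lemma 2 gives $z'\in\mathcal Z$.

For $j\ge1$, the relay $M_j$ now has $v=\nu(\tilde\ell-W^{\mathsf T}\tilde z)_j$, while $M_0$ has $v=-\sqrt R\,\mathbf 1^{\mathsf T}\tilde z$. Their reference input is $x_{\rm on}$, and that of $L_j$ is $x_{\rm off}$. Equations (SM11)–(SM13) give

$$
y'=\nu^2(\tilde\ell-W^{\mathsf T}\tilde z)+o_\tau+o_\epsilon=z+O(\nu^2)+o_\tau+o_\epsilon,
$$

$$
y_0'=\mathbf 1^{\mathsf T}\tilde z+o_\tau+o_\epsilon,\qquad\ell'=o_\tau+o_\epsilon .
$$

Both $\tilde z-z$ and $z'-z$ are $O(\tau)+o_\epsilon$. Choose $\nu$ so that the $O(\nu^2)$ term is at most $\nu/2$, and then take $\tau$ and $\epsilon$ small. The other three inequalities defining $\Omega$ follow. $\square$

*The total activity.* On $\Omega$, the total activity is a constant plus

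$$
\varrho\Big[\alpha\mathbf 1^{\mathsf T}z+\frac{\alpha'}\nu\big(\mathbf 1^{\mathsf T}y-\nu\sqrt R\,y_0+\nu\mathbf 1^{\mathsf T}\ell\big)\Big]=a\big[\mathbf 1^{\mathsf T}z+O(\nu)\big],\qquad a=\varrho\Big(\alpha+\frac{\alpha'}\nu\Big).
$$

By Eq. (SM9), $a\ge c\Lambda^{-1/2}$ with $c$ independent of $\beta$. Put $\xi=Uz$, and let $\bar s$ be the constant above plus $aS$. Lemmas 2 and 4 show that every $\eta$-orbit starting in $\Omega$ satisfies Eq. (5) for as long as it lasts. For small $\nu$, the last inequality in Eq. (5) even holds with $3\delta/4$.

Given $\xi^*$, take $z$ from Lemma 2(i), and set $y=z$, $y_0=\mathbf 1^{\mathsf T}z$ and $\ell=0$. This is an interior point of $\Omega$. Its activities lie in $[0,1]$ for small $\epsilon$, uniformly in $\beta$. Indeed, $z\ge0$ and $p_{\rm on}\ge1/8$, while $p_{\rm on}\le1-\tau$ for $\beta=0$ and $p_{\rm on}\le[1+\gamma(\beta_0)]/2<1$ for $\beta\ge\beta_0$.

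*Small positive $\beta$.* First carry out the construction for $\beta=0$, and call its tolerance $\eta_0$. As $\beta\to0$, the monotone functions $h_\beta$ converge pointwise to $h_0$ on $[0,1]$, and $h_\beta(1)\to1$. The convergence is therefore uniform on $[0,\infty)$. Choose $\beta_0$ so that $\sup|h_\beta-h_0|\le\eta_0/2$ for $\beta<\beta_0$. For such $\beta$, every $\eta_0/2$-orbit is an $\eta_0$-orbit for $h_0$. We can thus reuse the $\beta=0$ network with $\eta=\eta_0/2$. The coupling $\lambda_C$ is chosen from $\lambda$ as before, so it exceeds $x_s(\beta)$. For $\beta\ge\beta_0$ we use the construction with this $\beta_0$. All constants now depend only on $f$ and $\delta$.

## IV. Finite networks and the lower bound

*Proof of Theorem 2.* We use the following standard estimate [17]. If an $N\times N$ symmetric matrix has independent centered entries on and above the diagonal, bounded by $\varsigma$, then its norm is $O(\varsigma\sqrt N)$ with probability at least $1-4e^{-N}$.

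It follows that $\|A-\mathbb EA\|=O(N^{-1/2})$ with probability tending to 1, where constants may now depend on the block network. In particular, the largest eigenvalue tends to $\lambda$. Since $\lambda_C>x_s$, Hoeffding's inequality and a union bound show that, with probability tending to 1, every clock node has total weight above $x_s$ to the opposite clock community. Fix a network with both properties.

Start with $C_0$ active and $C_1$ at rest. The clock then alternates exactly, whatever the other nodes do. Start the other communities within $O(1/N)$ of the interior point of $\Omega$ found above.

For every configuration $\mathbf x$ with community activities $p$, and every $i\in P$,

$$
\big((\mathbb EA)\mathbf x\big)_i=(\Gamma p)_P+O(1/N),\qquad\frac1N\sum_j\big|\big((A-\mathbb EA)\mathbf x\big)_j\big|\le\|A-\mathbb EA\| .
$$

Since $h$ is Lipschitz, the conditional mean of the next activity of $P$ is $(1-p_P)h((\Gamma p)_P)+O(N^{-1/2})$, uniformly in $\mathbf x$. By Hoeffding's inequality, the next activity differs from this mean by more than $\eta/2$ with probability at most $2e^{-|P|\eta^2/2}$.

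For small $c'>0$, a union bound shows that the activities form an $\eta$-orbit up to time $2e^{c'N}+2$, with probability tending to 1. Section III then gives Eq. (5). Rounding the community sizes changes $s_t$ by $O(1/N)$, which the spare $\delta/4$ absorbs. $\square$

*Proof of the Corollary.* The upper bound follows from Theorem 1. If $\lambda<1$, then $h(x)\le x$ gives the usual linear bound $\mathbb EX_{t+1}\le A\,\mathbb EX_t$ (compare [2,9]). Hence $\mathbb Es_t\le\lambda^t$ and $D=0$.

For the lower bound, apply Theorem 2 in the plane to

$$
f(\xi)=(1-4|\xi|^2)\,\xi+(-\xi_2,\xi_1),\qquad\xi^*=(\tfrac12,0),
$$

with a small tolerance $\delta'\le\delta/2$ and limiting eigenvalue $x_s+\delta/2<\lambda$. Equation (5) and $\tau\le\delta'$ give

$$
|\xi_{n+1}|^2=|\xi_n|^2+2\tau\big[(1-4|\xi_n|^2)|\xi_n|^2+O(\delta')\big],
$$

with an absolute constant in the error term. For small $\delta'$, the orbit therefore stays in the annulus $0.4\le|\xi|\le0.6$. There its polar angle advances by $\tau[1+O(\delta')]$ per step.

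Every block of $\lceil8/\tau\rceil\le9/\tau$ steps thus contains a full turn, during which $\xi_{n,1}$ takes values above $0.3$ and below $-0.3$. By Eq. (5), the total variation of $s_{2n}$ over the block is at least $a/2$. The Cauchy–Schwarz inequality shows that the mean of $(s_{2n+2}-s_{2n})^2$ over the block is at least $(a\tau/18)^2$. These differences make up half of the terms in Eq. (3). Letting $N\to\infty$ and then $T\to\infty$, we obtain

$$
D(\beta,\lambda)\ge\frac{a\tau}{18\sqrt2}\ge\frac{c^2}{26\sqrt{1+\beta}} .\qquad\square
$$
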